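# Asymptotic efficiency and $L^p$ rates of a stochastic gradient algorithm: convex objective without curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged stochastic gradient algorithms are known to be as precise as $M$-estimates when the objective is smooth and strongly convex near its minimizer. We show that, with a different algorithm, no curvature is needed. Let $G$ be a convex differentiable function on a separable Hilbert space, with a unique minimizer $m$. Suppose that its stochastic gradient has, in quadratic mean, at most linear growth and a suitable logarithmic modulus of continuity near $m$. We construct a recursive estimate $Z_n$ such that $\nabla G(Z_n)=-\bar\xi_n+o_P(n^{-1/2})$, where $\bar\xi_n$ is the mean of the first $n$ stochastic gradients at $m$. It needs no tuning, stores a fixed number of vectors and evaluates at most two gradients per observation. Its Gaussian limit is locally asymptotically minimax among consistent estimates. The expansion holds in $L^p$ when the assumptions hold globally in $L^p$. For convex losses in finite dimension with nonsingular gradient covariance, $Z_n$ is equivalent to the $M$-estimate at whatever rate the latter converges. Finally, plain continuity in quadratic mean is not sufficient for any method with a bounded number of gradient evaluations per observation.

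## 1 Introduction

Many statistical parameters are defined by
$$
m:=\arg\min_{h\in H}G(h),\qquad G(h):=\mathbb E[g(X,h)],
$$
where $H$ is a Hilbert space and $G$ is convex. Given a sample $X_1,\dots,X_n$, the reference estimate is the $M$-estimate
$$
\widehat m_n\in\arg\min_{h\in H}\sum_{i=1}^n g(X_i,h).
$$
Computing it requires keeping the sample. Stochastic gradient algorithms (Robbins and Monro, 1951) read each observation once, and a central question is whether this costs any precision.

For regular problems it does not: Ruppert (1988) and Polyak and Juditsky (1992) showed that the averaged iterates have the limit law of $\widehat m_n$. Much work has since gone into weakening strong convexity (Cardot et al., 2013; Bach, 2014; Gadat and Panloup, 2023). In particular, Godichon-Baggioni (2019) obtained $L^p$ and almost sure rates in Hilbert spaces when $G$ is only locally strongly convex. There are also sharp results for variance reduced methods (Frostig et al., 2015; Li et al., 2022; Jiang and Pananjady, 2026), under constraints (Duchi and Ruan, 2021) and for manifolds of minimizers (Dereich and Kassing, 2019). All these results require the objective to grow at least quadratically near its set of minimizers.

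$M$-estimates need no such condition. The sample median has non-Gaussian limits, at other rates, when the density vanishes or is infinite at the median (Smirnov, 1952; Knight, 1998). Moreover, in infinite dimension the Hessian of an unpenalized regression problem is compact, so that local strong convexity fails.

Less is known about recursive estimates in such situations. Zhang et al. (2026) describe constant step algorithms at flat minima of a given order. For general smooth convex objectives, Allen-Zhu (2018) and Foster et al. (2019) make the gradient of order $n^{-1/2}$ up to logarithmic factors. Lee and Kim (2026) and Kim and Alacaoglu (2026) remove the logarithms, using two evaluations per observation, when the stochastic gradient is Lipschitz in quadratic mean. These are bounds on an order of magnitude, and the Lipschitz condition excludes the real median.

Our main result is that one recursive estimate satisfies the Bahadur type representation
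$$
\nabla G(Z_n)=-\frac1n\sum_{i=1}^n\nabla_hg(X_i,m)+o_P\left(n^{-1/2}\right)
$$
without any Hessian or lower bound on the growth of $G$. We assume that $G$ is differentiable, that $m$ is unique, and that the stochastic gradient satisfies a continuity condition in quadratic mean which is weaker than every Hölder condition. The representation yields the limit law of the gradient and its optimality and, under a global $L^p$ condition, $L^p$ rates with exact constants. For convex losses in finite dimension with nondegenerate noise, it implies that $Z_n$ inherits every limit law of $\widehat m_n$. To our knowledge, no recursive estimate was known to have these properties without curvature.

The construction uses several known ideas: Le Cam's one-step correction, the gradient differences of Johnson and Zhang (2013), the proximal point method (Rockafellar, 1976), and the geometrically increasing regularization of Allen-Zhu (2018). The difficulty is that the correction has to be computed from $o(n)$ observations, while its length tends to zero at an unknown and arbitrarily slow rate. We overcome it with a sequence of tests, in the spirit of Lepski (1990), which selects the scale at which the correction starts.

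Section 2 presents the assumptions, the algorithm and some convexity properties. Section 3 treats geometric quantiles, functional regression and irregular real quantiles. The theorems are stated in Section 4 and proved in Section 5, with the technical lemmas proved in the Appendix.

## 2 The algorithm and assumptions

### 2.1 Assumptions and general framework

Let $H$ be a separable Hilbert space, and let $X,X_1,X_2,\dots$ be independent with the same law $P$ on a space $\mathcal X$. The algorithm has access to a jointly measurable stochastic gradient $F:\mathcal X\times H\to H$, typically $F=\nabla_hg$. We write $\|U\|_p:=(\mathbb E\|U\|^p)^{1/p}$.

**(H1)** The function $G$ is convex and Fréchet differentiable, with gradient $\Phi$, and has a unique minimizer $m$. Moreover, $\mathbb E[F(X,h)]=\Phi(h)$ for all $h$.

**(H2)** There are $p\ge2$, $L>0$ and $\delta\in(0,+\infty]$ such that $\|F(X,m)\|_p<\infty$ and, for all $y\in\mathcal B(m,\delta)$ and $h\in H$,
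$$
\|F(X,h)-F(X,y)\|_p\le L\rho(\|h-y\|),\qquad \rho(s):=s+\frac1{\ln^7(2+1/s)} .
$$

Assumption (H2) is only an upper bound, so $G$ may be arbitrarily flat around $m$. It holds if $h\mapsto F(X,h)\in L^p$ has at most linear growth and is Hölder, with any exponent, near $m$. The loss $g$ need not be convex.

The letter $C$ denotes constants that depend only on the problem and on the starting point. Distinguishing $s\le2^{-k/2}$ from $s>2^{-k/2}$, we get for all $k\ge1$ and $s\ge0$
$$
L\rho(s)\le Ck^{-7}(1+2^ks). \tag{1}
$$
Finally, let $\xi_i:=F(X_i,m)$ and $\bar\xi_n:=n^{-1}\sum_{i\le n}\xi_i$. Let $\Sigma$ be the covariance of $\xi_1$, and let $\mathcal N$ be a centered Gaussian element of $H$ with covariance $\Sigma$.

### 2.2 The algorithm

If $Y$ is close to $m$ and $V$ is the mean of the $F(X_i,Y)$, then $V-\Phi(Y)$ is close to $\bar\xi_n$. The algorithm maintains such a pair $(Y,V)$ and repeatedly solves $\Phi(z)-\Phi(Y)+V=0$ approximately.

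Fix $h_0\in H$. Set $Y_0:=h_0$, and let $V$ be the mean of the $c:=16$ values $F(X_i,h_0)$, $i\le16$. *Epoch* $\ell\ge0$ consists of the observations with $16N<i\le32N$, where $N:=2^\ell$. During this epoch we use the notation
$$
J:=\lfloor N^{1/4}\rfloor,\qquad t_k:=2^{-k}\sqrt N,\qquad M_k:=\lceil N/k^2\rceil,\qquad M_k':=\lceil N/k^4\rceil .
$$
In each recursion below, $X'$ is the next observation allotted to it.

**Observations of odd index.** The first $4N$ of them compute the next anchor $Y_{\ell+1}:=u_{4N}$ through an iteration of Halpern (1967) type,
$$
u_0=h_0,\qquad u_{i+1}=u_i-N^{-3/4}(u_i-h_0)-N^{-1/2}F(X',u_i). \tag{2}
$$
The other $4N$ compute the mean $\Theta_\ell$ of $F(X',Y_{\ell+1})-F(X',Y_\ell)$.

**Observations of even index.** They feed two procedures. Both start from a pair $(y,v)$, where $v$ estimates $\Phi(y)$, and iterate
$$
z_0=y,\qquad z_{i+1}=z_i-\kappa\Big[z_i-y+t_k\big(v+F(X',z_i)-F(X',y)\big)\Big]. \tag{3}
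$$

- A *test of level $k$* makes $M_k$ steps with $\kappa=1/M_k$. It *passes* if $\max_i\|z_i-y\|\le2^{-k}/k$.
- A *refinement of level $k$* makes $M_k'$ steps with $\kappa=1-2^{-k/M_k'}$, and calls $y'$ the last iterate. It then adds to $v$ the mean of $F(X',y')-F(X',y)$ over $M_k'$ further observations, which gives $v'$. It returns $(y',v')$.

These procedures are arranged in *cycles*:

1. Copy the current pair $(Y_\ell,V)$ into $(y,v)$.
2. Run the tests of levels $J,J-1,\dots$ from $(y,v)$, until one passes or level $1$ has been run. Let $K$ be the level of the last test.
3. For $k=K,\dots,J$, replace $(y,v)$ by the result of a refinement of level $k$. Output the final $y$.

Cycles follow one another without pause, and the one in progress at the end of the epoch is abandoned. A cycle needs at most $\sum_{k\le J}(M_k+2M_k')<8N$ observations, so each epoch completes at least one.

**Running mean.** Every observation $X_i$ of the epoch which is not used by a refinement triggers the update
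$$
c\leftarrow c+1,\qquad V\leftarrow V+\frac1c\big(F(X_i,Y_\ell)-V\big).
$$
At the end of the epoch, $V\leftarrow V+\Theta_\ell$.

The estimate $Z_n$ is the output of the last cycle completed by time $n$, or $h_0$ if there is none. Each observation is used for at most two evaluations of $F$, since tests start from $y=Y_\ell$. The memory consists of nine vectors and a few counters. Neither the horizon nor any constant of the problem is used.

### 2.3 Some convexity properties

The proofs for this subsection are in Appendix A. Let $\mathcal R_t:=(I+t\Phi)^{-1}$ be the proximal map of $tG$. For $y,e\in H$ and $k\ge1$, define
$$
P_k(y,e):=\mathcal R_{t_k}(y-t_ke),\qquad W_k(y,e):=2^k\|y-P_k(y,e)\|=\sqrt N\,\|\Phi(P_k(y,e))+e\| .
$$
Thus $W_k(y,e)$ measures, at scale $2^{-k}$, how far $y$ is from solving $\Phi+e=0$.

**Proposition 2.1.** *Assume (H1). Then:*

*(a) $W_k(y,e)\le\sqrt N\|\Phi(y)+e\|$. In particular, $W_{k+1}(P_k(y,e),e)\le W_k(y,e)$.*

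*(b) $W_k(y',e')\le W_k(y,e)+2^k\|y'-y\|+\sqrt N\|e'-e\|$.*

*(c) As $t\to\infty$, $\mathcal R_t(h)\to m$ uniformly for $h$ in compact sets.*

We say that *the loss is convex* if, for every $x$, the function $g(x,\cdot)$ is finite and convex and $F(x,h)$ is a subgradient at $h$. In finite dimension, (H2) then follows from a condition on $G$ and a moment bound.

**Proposition 2.2.** *Assume (H1), $H=\mathbb R^d$, and that the loss is convex. Let $\mathcal Q$ be the set of the $2d$ points at distance $2s\sqrt d$ from $y$ in the coordinate directions. Then*
$$
\sup_{\|h-y\|\le s}\|F(x,h)-F(x,y)\|\le\frac1s\sum_{z\in\mathcal Q}\langle F(x,z)-F(x,y),z-y\rangle . \tag{4}
$$
*If moreover $\Phi$ is Hölder near $m$ and $\|F(X,h)\|_{p'}\le C(1+\|h-m\|)$ for some $p'>p$, then (H2) holds for some $\delta>0$.*

**Remark 2.1.** Assumption (H2) is not made by Godichon-Baggioni (2019). For convex losses in finite dimension, however, it follows with $p=2$ from the locally bounded Hessian (A2) and the moment condition (A5$\eta$) of that paper. The curvature and Taylor conditions (A3) and (A4) are then replaced by uniqueness of $m$.

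## 3 Applications

### 3.1 Applications in separable Hilbert spaces

**Geometric quantiles.** For $\|u\|<1$, the geometric quantile (Chaudhuri, 1996) corresponds to $F(x,h)=(h-x)/\|h-x\|-u$, with $0/0:=0$. Assumption (H1) holds if $X$ has no atom and is not concentrated on a line (Kemperman, 1987). With $s=\|h-y\|$, we have $\|F(x,h)-F(x,y)\|\le2\min\{1,s/\|x-y\|\}$, so
$$
\|F(X,h)-F(X,y)\|_p\le2\sqrt s+2\,\mathbb P\big(\|X-y\|\le\sqrt s\big)^{1/p}.
$$
Hence (H2) holds if $\mathbb P(\|X-y\|\le s)\le C|\ln s|^{-7p}$ for small $s$, uniformly in $y\in\mathcal B(m,\delta)$. This replaces the usual bound on $\mathbb E\|X-y\|^{-2}$, which fails for a Gaussian vector in the plane.

**Functional logistic and robust regression.** Let $X=(\mathbf x,\mathbf y)$ take values in $H\times\{-1,1\}$, and consider the loss $\ln(1+\exp(-\mathbf y\langle\mathbf x,h\rangle))$ or $\ln\cosh(\mathbf y-\langle\mathbf x,h\rangle)$. Suppose that $\mathbb E\|\mathbf x\|^{p(1+\beta)}<\infty$ for some $\beta\in(0,1]$. Since
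$$
\|F(X,h)-F(X,y)\|\le2\|\mathbf x\|^{1+\beta}\|h-y\|^\beta,
$$
(H2) holds with $\delta=+\infty$. Assumption (H1) holds if a minimizer exists and $\mathbf x$ is not almost surely orthogonal to a fixed nonzero vector.

In infinite dimension the Hessian is compact, so $G$ is not locally strongly convex. The logistic $M$-estimate does not even exist when the observed covariates are linearly independent. Theorems 4.1 to 4.3 below nevertheless apply.

### 3.2 An application in finite dimension: irregular quantiles

Let $X$ be real, with a Hölder distribution function $\mathsf F$ and a unique quantile $m$ of order $\alpha\in(0,1)$. For $F(x,h)=\mathbf 1_{x\le h}-\alpha$, both assumptions hold for every $p$ with $\delta=+\infty$. Theorem 4.1 shows that $\sqrt n(\mathsf F(Z_n)-\alpha)$ is asymptotically normal with variance $\alpha(1-\alpha)$.

If $\mathsf F(m+u)-\alpha\sim b\,\mathrm{sgn}(u)|u|^\theta$ as $u\to0$, with $b,\theta>0$, it follows that
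$$
n^{1/(2\theta)}(Z_n-m)\ \xrightarrow{\ \mathcal L\ }\ \mathrm{sgn}(\mathcal N)\,|\mathcal N/b|^{1/\theta}.
$$
This is Smirnov's limit for the sample quantile. It is obtained here without knowing $b$ or $\theta$.

## 4 Rates of convergence

### 4.1 Bahadur representation, $L^p$ and almost sure rates

**Theorem 4.1.** *Assume (H1) and (H2). Then $Z_n\to m$ in probability, and*
$$
\sqrt n\max_{n\le i\le2n}\big\|\nabla G(Z_i)+\bar\xi_i\big\|\longrightarrow0\quad\text{in probability}. \tag{5}
$$
*In particular, $\sqrt n\,\nabla G(Z_n)$ converges in law to $\mathcal N$.*

If $\Phi$ has a boundedly invertible derivative $\Gamma$ at $m$, this gives $Z_n-m=-\Gamma^{-1}\bar\xi_n+o_P(n^{-1/2})$, which is the classical expansion of the averaged algorithm.

**Theorem 4.2.** *Assume (H1), and (H2) with $\delta=+\infty$. Then (5) holds in $L^p$. Consequently, $\mathbb E\|\nabla G(Z_n)\|^p\le Cn^{-p/2}$ for all $n\ge1$, and*
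$$
n^{p/2}\,\mathbb E\|\nabla G(Z_n)\|^p\longrightarrow\mathbb E\|\mathcal N\|^p .
$$
*Moreover, for all $\varepsilon>0$,*
$$
\|\nabla G(Z_n)\|^2=o\left(\frac{(\ln n)^{2/p+\varepsilon}}n\right)\quad a.s.
$$

Only moments of order $p$ are needed for the $L^p$ rate. Any growth of $G$ turns these bounds into rates for the distance. For instance, if $\|\Phi(h)\|\ge b\min\{1,\|h-m\|\}^\theta$, then $\mathbb E\min\{1,\|Z_n-m\|\}^{p\theta}\le Cn^{-p/2}$. Local strong convexity is the case $\theta=1$.

**Remark 4.1.** The proofs use convexity only through the maximal monotonicity of $\Phi$. Both theorems therefore hold for any continuous monotone $\Phi:H\to H$ with a unique zero, which includes convex-concave saddle point problems.

### 4.2 Efficiency and equivalence with $M$-estimates

For a bounded function $f$ with $\mathbb E f(X)=0$ and for $n$ large, let $\mathbb E_{n,f}$ denote expectation when the observations have law $(1+f/\sqrt n)P$. Let $\Phi_{n,f}(h):=\mathbb E_{n,f}[F(X,h)]$ be the corresponding gradient. The next theorem says that the limit $\mathcal N$ is optimal.

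**Theorem 4.3.** *Assume (H1) and (H2), and let $\psi:\mathbb R_+\to\mathbb R_+$ be bounded, Lipschitz and nondecreasing. For any estimates $T_n$ that converge to $m$ in probability under $P$,*
$$
\sup_{\mathcal I\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{f\in\mathcal I}\ \mathbb E_{n,f}\,\psi\big(\sqrt n\|\Phi_{n,f}(T_n)\|\big)\ \ge\ \mathbb E\,\psi(\|\mathcal N\|).
$$
*For $T_n=Z_n$, the expectation on the left converges to $\mathbb E\,\psi(\|\mathcal N\|)$ for every $f$.*

We now compare the estimates themselves. No expansion of $G$ around $m$ is assumed.

**Theorem 4.4.** *Assume (H1) and (H2), with $H=\mathbb R^d$, a convex loss and $\Sigma$ invertible. The $M$-estimate exists with probability tending to one. Let $\widehat m_n$ be any measurable version of it, and let $(a_n)$ be any positive sequence such that $a_n(\widehat m_n-m)$ is tight. Then*
$$
a_n(Z_n-\widehat m_n)\longrightarrow0\quad\text{in probability}.
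$$

### 4.3 A modulus of continuity is necessary

A *$q$-point method* reads $X_1,\dots,X_n$ in order, asks for at most $q$ values $F(X_i,h)$ for each $i$, and returns an estimate $T_n$ computed from the answers. It may choose its queries adaptively, be randomized, depend on $n$ and have unlimited memory.

**Theorem 4.5.** *Let $q\ge1$ and $a\in(0,1/2)$. For every $q$-point method there is a problem on $H=\mathbb R$ such that:*

- *(H1) holds and $0\le G''\le1$;*
- *(H2) holds for every $p$, with $\delta=+\infty$, when the exponent $7$ is replaced by $a$;*
- *$\sqrt n\,|G'(T_n)|\to\infty$ in probability along a subsequence.*

**Remark 4.2.** The logarithmic scale in (H2) is thus the right one, but we do not determine the critical exponent, which lies in $[1/2,7]$. We also give no rate for the remainder in (5), and we make no claim about numerical performance at moderate sample sizes.

## 5 Proofs

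### 5.1 Some decompositions of the algorithm

Consider recursion (3). Put $e:=v-\Phi(y)$, $z^*:=P_k(y,e)$, $\Delta_i:=z_i-z^*$, $\gamma:=\kappa t_k$ and $U_i:=F(X',z_i)-F(X',y)$. Since $z^*-y+t_k(\Phi(z^*)+e)=0$,
$$
\Delta_{i+1}=(1-\kappa)\Delta_i-\gamma U_i',\qquad U_i':=U_i+\Phi(y)-\Phi(z^*). \tag{6}
$$
Given the past, $U_i'$ has mean $\Phi(z_i)-\Phi(z^*)$, whose inner product with $\Delta_i$ is nonnegative.

We turn to the running mean. Let $\chi_i=0$ if $X_i$ is used by a refinement, and $\chi_i=1$ otherwise. This sequence is predictable, and the counter $c_i=\sum_{j\le i}\chi_j$ is at least $i/2$.

For $i\in I_\ell:=\{16N,\dots,32N-1\}$, let $V_i$ be the value of $V$ after all the updates of time $i$, and let $e_i:=V_i-\Phi(Y_\ell)$. Write $\ell(j)$ for the epoch of $X_j$, with $\ell(j)=0$ for $j\le16$. By induction,
$$
c_ie_i=S_i+Q_i,\qquad S_i:=\sum_{j\le i}\chi_j\xi_j, \tag{7}
$$
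where
$$
Q_i:=\sum_{j\le i}\chi_j\big[F(X_j,Y_{\ell(j)})-\Phi(Y_{\ell(j)})-\xi_j\big]+\sum_{r<\ell}c_{32\cdot2^r}\big[\Theta_r-\Phi(Y_{r+1})+\Phi(Y_r)\big].
$$

### 5.2 Proof of Theorems 4.1 and 4.2

We use three lemmas, all under (H1) and (H2). The first says that, at each fixed scale, the anchor eventually needs no correction.

**Lemma 5.1.** *As $\ell\to\infty$:*

*(a) $\|Y_\ell-m\|_p\to0$ and $N^{-1/2}\max_{I_\ell}\|Q_i\|\to0$ in $L^p$.*

*(b) The $p$-th powers of $\sqrt N\max_{I_\ell}\|e_i\|$ and of $\sqrt N\max_{I_\ell}\|\bar\xi_i\|$ are uniformly integrable.*

*(c) For each fixed $k$, $\Omega_k:=\max_{i\in I_\ell}W_k(Y_\ell,e_i)\to0$ in $L^p$.*

*These statements are uniform over all predictable $\{0,1\}$-valued sequences $(\chi_i)$ with $c_i\ge i/2$.*

In the next two lemmas, $y\in\mathcal B(m,\delta)$ and $v\in H$ are deterministic, $e=v-\Phi(y)$, $k\le J$ and $W:=W_k(y,e)$.

**Lemma 5.2.** *Consider a test of level $k$ started from $(y,v)$.*

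*(a) There is a random variable $\zeta\ge0$ with $\|\zeta\|_p\le Ck^{-6}$ such that $W\le7/k+\zeta$ whenever the test passes.*

*(b) The test fails with probability at most $4k^2W^2+Ck^{-10}$.*

**Lemma 5.3.** *Let $(y',v')$ be the result of a refinement of level $k$ started from $(y,v)$, and let $e':=v'-\Phi(y')$. Then $\zeta':=2^{k+1}\|y'-P_k(y,e)\|+\sqrt N\|e'-e\|$ satisfies*
$$
W_{k+1}(y',e')\le W+\zeta',\qquad\|\zeta'\|_p\le Ck^{-4}(1+W).
$$

**Proof of Theorems 4.1 and 4.2.** Let $K_\ell$ be the lowest level at which a test is begun during epoch $\ell$. Let $E_\ell$ be the maximum of
$$
\sqrt N\|\Phi(Z)+e_s\|+\|Z-Y_\ell\|
$$
over the cycles completed in this epoch, where $s\in I_\ell$ is the starting time of the cycle and $Z$ its output.

An epoch completes at most $8N/M_k\le8k^2$ tests of level $k$. The same bound holds for refinements of level $k$, since each is preceded in its cycle by a test of that level. Each procedure starts at a stopping time, at which it is known whether the epoch leaves room to complete it. Lemmas 5.2 and 5.3 can thus be applied conditionally to each completed procedure.

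In Steps 1 and 2 we suppose $\delta=+\infty$.

**Step 1: $K_\ell\to\infty$ in probability.** Fix $k\ge2$, and let $\ell$ be so large that $J\ge k$. If $K_\ell<k$, some test of level $k$ has failed. By Lemma 5.2(b),
$$
\mathbb P(K_\ell<k)\le8k^2\big(4k^2\,\mathbb E\,\Omega_k^2+Ck^{-10}\big).
$$
Lemma 5.1(c) gives $\limsup_\ell\mathbb P(K_\ell<k)\le Ck^{-8}$. The left side is nondecreasing in $k$, so it vanishes for every $k$.

**Step 2: $E_\ell\to0$ in $L^p$.** Let $B$ be the maximum of $W_K(Y_\ell,e_s)$ over the cycles of the epoch that finish their tests. Fix $k_0\ge1$. If $K>k_0$, the test of level $K$ has passed. Summing the variables $\zeta$ of Lemma 5.2(a) over all the tests of levels above $k_0$,
$$
\|B\|_p\le\sum_{k\le k_0}\|\Omega_k\|_p+\frac7{k_0}+C\sum_{k>k_0}k^{-4}.
$$
Letting $\ell\to\infty$ and then $k_0\to\infty$, we get $\|B\|_p\to0$.

Let $A_k$ be the sum of the variables $\zeta'$ over the refinements of level $k$ completed in the epoch, and let $B_k:=B+\sum_{j<k}A_j$. In a cycle started at time $s$, denote by $(y_k,v_k)$, $k\ge K$, the successive pairs, and put $f_k:=v_k-\Phi(y_k)$. Thus $y_K=Y_\ell$ and $f_K=e_s$. Lemma 5.3 and an induction give, for all the pairs that are computed,
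$$
W_k(y_k,f_k)\le B_k,\qquad\sqrt N\|f_k-e_s\|\le B_k,\qquad\|y_{k+1}-y_k\|\le2^{-k}B_{k+1}. \tag{8}
$$
A refinement of level $k$ takes place only if $K_\ell\le k$. Hence, by Lemma 5.3 and (8),
$$
\|A_k\|_p\le8k^2\cdot Ck^{-4}\big(\mathbb P(K_\ell\le k)^{1/p}+\|B_k\|_p\big).
$$
Since $B_{k+1}=B_k+A_k$ and $\prod_k(1+Ck^{-2})<\infty$,
$$
\|B_{J+1}\|_p\le C\|B\|_p+C\sum_{k\ge1}k^{-2}\,\mathbb P(K_\ell\le k)^{1/p}.
$$
This tends to zero by Step 1 and dominated convergence.

The output $Z=y_{J+1}$ satisfies $\|Z-Y_\ell\|\le B_{J+1}$ by (8). Let $z^*:=P_{J+1}(Z,f_{J+1})$. Using (8), and (1) with $k=J+1>N^{1/4}$,
$$
\begin{aligned}
\sqrt N\|\Phi(Z)+e_s\|&\le\sqrt N\big(\|\Phi(Z)-\Phi(z^*)\|+\|\Phi(z^*)+f_{J+1}\|+\|f_{J+1}-e_s\|\big)\\
&\le CN^{-5/4}(1+B_{J+1})+2B_{J+1}.
\end{aligned} \tag{9}
$$
Therefore $\|E_\ell\|_p\to0$.

**Step 3: the case $\delta<+\infty$.** For a given $\ell$, we modify the algorithm during epoch $\ell$ only, and only for procedures started from a point $y\notin\mathcal B(m,\delta)$. Such a test now passes exactly when $W_k(y,e)\le1/k$. Such a refinement returns $y'=P_k(y,e)$ and $v'=\Phi(y')+e$. Each procedure consumes the same number of observations as before.

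Lemmas 5.2 and 5.3 then hold for every $y$, with $\zeta=\zeta'=0$ outside the ball. Lemma 5.1 applies because it is uniform in $(\chi_i)$. The arguments above thus give $K_\ell\to\infty$ and $B_{J+1}\to0$ in probability for the modified algorithm.

By (8), all its points $y_k$ lie within $\|Y_\ell-m\|+B_{J+1}$ of $m$. With probability tending to one they are all in $\mathcal B(m,\delta)$. On that event the two algorithms coincide and (9) is valid. Hence $K_\ell\to\infty$ and $E_\ell\to0$ in probability for the original algorithm.

**Step 4: conclusion.** A cycle whose last test has level $K$ spends at most $4N\sum_{k\ge K}k^{-4}\le6N/K^3$ observations on refinements, and at least $N/K^2$ on tests. So at most $48N/K_\ell$ observations of epoch $\ell$ have $\chi_i=0$. Since $\mathbb E[1/K_\ell]\to0$, summing over the epochs gives
$$
\mathbb E\sum_{i\le32N}(1-\chi_i)=o(N). \tag{10}
$$
By (7),
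$$
e_i-\bar\xi_i=\frac1{c_i}\Big(Q_i-\sum_{j\le i}(1-\chi_j)\xi_j\Big)+\Big(\frac i{c_i}-1\Big)\bar\xi_i .
$$
By Doob's inequality and (10), the maximum over $I_\ell$ of the norm of the martingale sum is $o(\sqrt N)$ in $L^2$. Also, $\max_{I_\ell}(i/c_i-1)\to0$ in probability by (10). With Lemma 5.1, this gives $\sqrt N\max_{I_\ell}\|e_i-\bar\xi_i\|\to0$ in probability.

For $n\in I_\ell$ and $\ell\ge1$, the cycle that produced $Z_n$ started at a time $s(n)\in I_{\ell-1}\cup I_\ell$. The interval from $s(n)$ to $n$ is covered by this cycle, at most one abandoned cycle, and the cycle in progress. Any cycle of epoch $\ell$ lasts at most $CN/K_\ell$. Therefore
$$
\max_{n\in I_\ell}(n-s(n))\le\frac{CN}{\min\{K_{\ell-1},K_\ell\}}=o_P(N).
$$
By Donsker's theorem in $H$, $\sqrt N\max_{n\in I_\ell}\|\bar\xi_n-\bar\xi_{s(n)}\|\to0$ in probability. Finally,
$$
\sqrt N\max_{n\in I_\ell}\|\Phi(Z_n)+\bar\xi_n\|\le\sqrt2\,(E_{\ell-1}+E_\ell)+\sqrt N\max_{n\in I_\ell}\|e_{s(n)}-\bar\xi_n\|,
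$$
and both terms tend to zero in probability. This proves (5). Consistency follows from $E_\ell\to0$ and Lemma 5.1(a).

If $\delta=+\infty$, the first term tends to zero in $L^p$ by Step 2, and the second by Lemma 5.1(b). All the bounds above are finite for each $\ell$. The moment statements of Theorem 4.2 follow from the central limit theorem and Lemma 5.1(b).

Lastly, the variables $\max_{n\in I_\ell}\sqrt n\|\Phi(Z_n)\|$ are bounded in $L^p$. For every $\varepsilon>0$, their $p$-th powers divided by $\ell^{1+\varepsilon}$ are thus almost surely summable, which gives the almost sure rate. ∎

### 5.3 Proof of Theorem 4.3

The experiments indexed by $f$ are locally asymptotically normal, and each sequence of alternatives is contiguous to $P^{\otimes n}$. Put $\mu_f:=\mathbb E[f(X_1)\xi_1]$. We have $\Phi_{n,f}(h)=\Phi(h)+n^{-1/2}\mathbb E[f(X)F(X,h)]$, and the last expectation is continuous at $m$ by (H2). By consistency and contiguity, under each sequence of alternatives,
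$$
\sqrt n\,\Phi_{n,f}(T_n)=\sqrt n\,\Phi(T_n)+\mu_f+o_P(1). \tag{11}
$$
Now regard $-\Phi(T_n)$ as an estimate of the mean $\mathbb E_{n,f}[\xi_1]=\mu_f/\sqrt n$. The lower bound follows from Theorem E.1 and (11).

By Le Cam's third lemma, $\sqrt n\,\bar\xi_n$ converges in law to $\mathcal N+\mu_f$ under the alternatives. Theorem 4.1, contiguity and (11) then show that $\sqrt n\,\Phi_{n,f}(Z_n)$ converges in law to $-\mathcal N$. ∎

### 5.4 Proof of Theorem 4.4

**Step 1: $\widehat m_n$ has the same representation as $Z_n$.** Let $F_n:=n^{-1}\sum_{i\le n}F(X_i,\cdot)$. Cover a small closed ball around $m$ by $O(s^{-d})$ balls of radius $s$. By (4) and (H2), this provides brackets of $L^2$ size at most $C\rho(2s\sqrt d)$ for each coordinate of the functions $F(\cdot,h)$. The bracketing entropy is thus $O(\varepsilon^{-1/7})$, and these classes are Donsker (van der Vaart, 1998, Theorem 19.5).

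In particular, $F_n\to\Phi$ uniformly near $m$, in probability. On every small sphere centered at $m$, the function $\langle\Phi(h),h-m\rangle$ has a positive minimum. With probability tending to one, $\langle F_n(h),h-m\rangle$ is then positive on that sphere. By convexity, empirical minimizers exist and all lie in the corresponding ball.

We can therefore choose $\varepsilon_n\to0$ such that $\|\widehat m_n-m\|<\varepsilon_n$ with probability tending to one. By asymptotic equicontinuity and (H2),
$$
\eta_n:=\sup_{\|h-m\|\le\varepsilon_n}\|F_n(h)-\Phi(h)-\bar\xi_n\|=o_P(n^{-1/2}).
$$
For every unit vector $u$ and every $r>0$, monotonicity of the subdifferential gives $\langle F_n(\widehat m_n+ru),u\rangle\ge0$. Letting $r\to0$ and using the continuity of $\Phi$, we get $\langle\Phi(\widehat m_n)+\bar\xi_n,u\rangle\ge-\eta_n$. Hence $\|\Phi(\widehat m_n)+\bar\xi_n\|\le\eta_n$.

With Theorem 4.1, it follows that
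$$
(w_n,\widetilde w_n):=\sqrt n\,\big(\Phi(\widehat m_n),\Phi(Z_n)\big)\ \xrightarrow{\ \mathcal L\ }\ (\mathcal N,\mathcal N). \tag{12}
$$

**Step 2: inversion.** The set-valued maps $\mathcal T_n(w):=\{a_n(h-m):\sqrt n\,\Phi(h)=w\}$ are monotone. By tightness, it suffices to argue along a subsequence on which $(w_n,a_n(\widehat m_n-m))$ converges in law. Let $\mathcal S$ be the support of the limit.

Each point of $\mathcal S$ is a limit of points of the graphs of the $\mathcal T_n$, so $\mathcal S$ is monotone. Its first projection is dense, because $\Sigma$ is invertible. By Theorem E.2, $\mathcal S$ lies in the graph of a monotone map $\mathcal T$ which is single-valued and continuous at almost every point.

Let $w$ be such a point, with $\mathcal T(w)=\{u\}$. We claim that $x_n\to w$ and $z_n\in\mathcal T_n(x_n)$ imply $z_n\to u$. Otherwise, along a further subsequence, $\|z_n-u\|\ge\varepsilon>0$ and $(z_n-u)/\|z_n-u\|\to\nu$.

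Take $(w',u')\in\mathcal S$, and points $(w_n',u_n')$ of the graphs that converge to it. By monotonicity,
$$
\langle z_n-u,w_n'-x_n\rangle\le\|u_n'-u\|\,\|w_n'-x_n\|.
$$
Dividing by $\|z_n-u\|$ and passing to the limit,
$$
\langle\nu,w'-w\rangle\le\varepsilon^{-1}\|u'-u\|\,\|w'-w\|.
$$
By density, we can let $w'\to w$ with $(w'-w)/\|w'-w\|\to\nu$. Then $u'\to u$, and we obtain $1\le0$. This proves the claim.

Let $d_n(x,x')$ be the supremum of $\min\{1,\|z-z'\|\}$ over $z\in\mathcal T_n(x)$ and $z'\in\mathcal T_n(x')$, with $\sup\emptyset=0$. For almost every $w$, the claim shows that $d_n(x_n,x_n')\to0$ whenever $(x_n,x_n')\to(w,w)$. By (12) and the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11), $d_n(w_n,\widetilde w_n)\to0$ in probability. This quantity bounds $\min\{1,a_n\|Z_n-\widehat m_n\|\}$. ∎

### 5.5 Proof of Theorem 4.5

The proof rests on the difficulty of noisy binary search (Karp and Kleinberg, 2007), which Foster et al. (2019) used to bound gradient norms from below.

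**Step 1: the noise.** For $j\ge1$, set
$$
n_j:=2^{8^j},\qquad\alpha_j:=j/\sqrt{n_j},\qquad w_j:=2^j\alpha_j,\qquad\sigma_j:=8^{-aj}.
$$
Let $X=(O_j)_{j\ge1}$ consist of independent centered Gaussian processes on $\mathbb R$ with covariance $\exp(-|x-x'|)$. Define
$$
F(X,h):=\Phi(h)+\sum_j\sigma_jO_j(h/\alpha_j),
$$
with $F(X,h):=0$ where the series diverges.

An increment of the noise over a distance $s$ has variance at most $2\sum_j\sigma_j^2\min\{1,s/\alpha_j\}$. For $s\le1/2$, the terms with $\alpha_j\ge\sqrt s$ contribute $O(\sqrt s)$. The other terms have $8^j>\log_2(1/s)$, and contribute $O(|\ln s|^{-2a})$. Since the noise is Gaussian, the required form of (H2) holds for every $p$ as soon as $\Phi$ is Lipschitz.

**Step 2: the objective.** Let $\phi$ be odd and $C^1$, equal to $0$ on $[0,1]$ and to $1$ on $[3,\infty)$, with $0\le\phi'\le1$. Put
$$
\Phi_j(h):=\sum_{i\le j}\alpha_i\,\phi\Big(\frac{h-m_i}{w_i}\Big),
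$$
where $m_1:=0$ and the other centers are chosen recursively as follows.

For $j\ge2$, cut $[m_{j-1}-w_{j-1},m_{j-1}+w_{j-1})$ into $n_j^{1/4}$ equal intervals. Their half-length is at least $n_j^{-5/16}\ge3w_j$. When the mean of $F$ is $\Phi_{j-1}$, one of these intervals, say $L_j$, contains $T_{n_j}$ with probability at most $n_j^{-1/4}$. Let $m_j$ be its midpoint.

Let $\Phi:=\lim\Phi_j$, and let $G$ be a primitive of $\Phi$. Then $0\le\Phi'\le1$. The intervals $[m_j-w_j,m_j+w_j]$ decrease to a point $m$. Every term of $\Phi$ is nondecreasing and vanishes at $m$, so $|\Phi|\ge\alpha_j$ outside $L_j$. In particular, $m$ is the only zero of $\Phi$.

Since $\sqrt{n_j}\,\alpha_j=j$, it remains to prove that $\mathbb P(T_{n_j}\in L_j)\to0$ when the mean is $\Phi$.

**Step 3: change of measure.** The function $D(x):=(\Phi-\Phi_{j-1})(\alpha_jx)$ satisfies $|D|\le2\alpha_j$ and $|D'|\le\alpha_j$. Let $\Lambda$ be a linear combination of evaluations on a set $\mathcal A$ of at most $q$ points. The function $f(x):=D(x)(1-\mathrm{dist}(x,\mathcal A))_+$ agrees with $D$ on $\mathcal A$. Its squared norm in the reproducing kernel space of $O_j$ is $\frac12\int(f^2+f'^2)\le13q\alpha_j^2$. Hence
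$$
\Lambda(D)^2\le13q\,\alpha_j^2\,\mathrm{Var}\,\Lambda(O_j). \tag{13}
$$

Condition on the randomization of the method and, for every observation, on all the processes other than $O_j$. Repeated queries, and queries at which the series diverges, carry no information. Any other answer is Gaussian given the previous ones. Its conditional variance is $\sigma_j^2\,\mathrm{Var}\,\Lambda(O_j)$ under both $\Phi$ and $\Phi_{j-1}$, where $\Lambda$ is the prediction error functional of the query. Its two conditional means differ by $\Lambda(D)$.

There are at most $qn_j$ answers. By (13), their likelihood ratio has second moment at most $\exp(13q^2j^28^{2aj})$ under $\Phi_{j-1}$. By the Cauchy–Schwarz inequality, under $\Phi$,
$$
\mathbb P(T_{n_j}\in L_j)^2\le2^{-8^j/4}\exp\big(13q^2j^28^{2aj}\big),
$$
which tends to zero because $2a<1$. ∎

## Appendix

### A Proofs of Propositions 2.1 and 2.2

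**Proof of Proposition 2.1.** The operator $\Phi$ is maximal monotone. Hence $\mathcal R_t$ is defined on $H$, and both $\mathcal R_t$ and $I-\mathcal R_t$ are $1$-Lipschitz (Bauschke and Combettes, 2017, Chapter 23). This gives (b). It also gives (a), because $y=\mathcal R_t(y+t\Phi(y))$.

Statement (c) is classical, and we recall the argument. Let $x_t:=\mathcal R_t(h)$, so that $t\Phi(x_t)=h-x_t$. By monotonicity,
$$
\|x_t-m\|^2\le\langle h-m,x_t-m\rangle .
$$
Thus $(x_t)$ is bounded and $\Phi(x_t)\to0$. By maximal monotonicity, every weak cluster point of $(x_t)$ is a zero of $\Phi$. So $x_t\to m$ weakly, and the inequality shows that the convergence is strong. It is uniform on compact sets because the maps $\mathcal R_t$ are $1$-Lipschitz. ∎

**Proof of Proposition 2.2.** The convex function $b(z):=g(x,z)-g(x,y)-\langle F(x,y),z-y\rangle$ satisfies
$$
0\le b(z)\le\langle F(x,z)-F(x,y),z-y\rangle,
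$$
and $u:=F(x,h)-F(x,y)$ is a subgradient of $b$ at $h$. Some $z\in\mathcal Q$ satisfies $\langle u,z-y\rangle\ge2s\|u\|$. If $\|h-y\|\le s$, then $b(z)\ge\langle u,z-h\rangle\ge s\|u\|$. This proves (4).

Taking expectations in (4) shows that $h\mapsto F(X,h)$ is Hölder in $L^1$ near $m$. By interpolation with $L^{p'}$, it is Hölder in $L^p$ near $m$. This gives (H2) when $\delta$ is small and $\|h-y\|\le\delta$. The growth bound covers the case $\|h-y\|>\delta$. ∎

### B Proof of Lemma 5.1

**The anchors.** Let $u^*:=\mathcal R_{N^{1/4}}(h_0)$, so that $\|u^*-m\|\le\|h_0-m\|$. Recursion (2) reads
$$
u_{i+1}-u^*=(1-N^{-3/4})(u_i-u^*)-N^{-1/2}\big(F(X',u_i)-\Phi(u^*)\big).
$$
Assumption (H2) with $y=m$ gives $\|F(X,h)\|_p\le C(1+\|h-m\|)$. By monotonicity and Lemma E.1, $d_i:=\|u_i-u^*\|_p$ satisfies
$$
d_{i+1}^2\le(1-N^{-3/4})d_i^2+CN^{-1}(1+d_i^2).
$$
This shows first that $d_i\le C$ for $i\le4N$, and then that $d_{4N}^2\le CN^{-1/4}$. Since $u^*\to m$ by Proposition 2.1(c), we get $\|Y_\ell-m\|_p\to0$. By (1), $b_\ell:=\|\rho(\|Y_\ell-m\|)\|_p\to0$ as well.

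**The remainder $Q_i$.** The first sum in $Q_i$ is a martingale whose increments in epoch $r$ have $L^p$ norm at most $Cb_r$. The $r$-th bracket in the second sum is a mean of $4\cdot2^r$ martingale differences, each of norm at most $C(b_r+b_{r+1})$. Both bounds use (H2) with $y=m$ only. By Lemma E.1,
$$
\Big\|\max_{I_\ell}\|Q_i\|\Big\|_p\le C\sum_{r\le\ell}2^{r/2}b_r=o(\sqrt N).
$$
This proves (a).

**Proof of (b) and (c).** Given $\varepsilon>0$, write $\xi_j=\xi_j'+\xi_j''$, where $\xi_j'$ is a fixed centered function of $X_j$ taking finitely many values, and $\|\xi_j''\|_p\le\varepsilon$. Split $S_i=S_i'+S_i''$ accordingly. By Lemma E.1, $N^{-1/2}\max_{I_\ell}\|S_i'\|$ is bounded in $L^{2p}$, and $N^{-1/2}\max_{I_\ell}\|S_i''\|$ has $L^p$ norm at most $C\varepsilon$. With (7) and (a), this proves (b) for $e_i$. The choice $\chi\equiv1$ proves it for $\bar\xi_i$.

Next, Proposition 2.1(b) gives
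$$
W_k(Y_\ell,e_i)\le W_k(m,S_i'/c_i)+2^k\|Y_\ell-m\|+\frac{\sqrt N}{c_i}\big(\|S_i''\|+\|Q_i\|\big).
$$
The function $u\mapsto W_k(m,u/\sqrt N)=2^k\|m-\mathcal R_{t_k}(m-2^{-k}u)\|$ is at most $\|u\|$. By Proposition 2.1(c), it tends to zero uniformly on compact sets.

The vectors $\sqrt NS_i'/c_i$ lie in a fixed finite dimensional space, and their maximal norm is bounded in $L^{2p}$. So the maximum over $I_\ell$ of the first term tends to zero in $L^p$. Hence $\limsup_\ell\|\Omega_k\|_p\le C\varepsilon$, which proves (c).

The anchors do not depend on $(\chi_i)$, and neither does any of these bounds. ∎

### C Proof of Lemma 5.2

We use the notation of (6). Put $M:=M_k$, $R:=2^{-k}/k$ and $D:=\|\Delta_0\|=2^{-k}W$. Here $\gamma=t_k/M$, so $\gamma\sqrt M\le k2^{-k}$.

Let $\tau$ be the first $i$ with $\|z_i-y\|>R$, or $\tau:=M$ if there is none. By (1), on $\{i<\tau\}$ the conditional $L^p$ norm of $U_i$ is at most $Ck^{-7}$.

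**Proof of (a).** If $D<2R$, take $\zeta=0$. Suppose that $D\ge2R$, so that $D/2\le\|\Delta_i\|\le3D/2$ for $i<\tau$. Let $\epsilon_i$ be $U_i$ minus its conditional mean, and define
$$
\zeta_1:=\frac\gamma D\Big|\sum_{i<\tau}\langle\epsilon_i,\Delta_i\rangle\Big|,\qquad\zeta_2:=\gamma\Big(\sum_{i<\tau}\|U_i\|^2\Big)^{1/2}.
$$
By Lemma E.1 and Minkowski's inequality, both have $L^p$ norm at most $Ck^{-6}2^{-k}$.

Write $z_{i+1}=z_i-\gamma g_i$, with $g_i:=v+U_i+(z_i-y)/t_k$. The conditional mean of $g_i$ is $\Phi(z_i)-\Phi(z^*)+\Delta_i/t_k$. Expanding $\|\Delta_{i+1}\|^2$, using monotonicity and summing,
$$
\frac2M\sum_{i<M}\|\Delta_i\|^2\le\|\Delta_0\|^2-\|\Delta_M\|^2-2\gamma\sum_{i<M}\langle\epsilon_i,\Delta_i\rangle+\gamma^2\sum_{i<M}\|g_i\|^2 .
$$

Suppose that the test passes. Then $\tau=M$, the left side is at least $D^2/2$, and $\|\Delta_0\|^2-\|\Delta_M\|^2\le2DR$. The mean $\bar g$ of the $g_i$ satisfies $\gamma M\|\bar g\|=\|z_M-y\|\le R$. Since a mean minimizes the sum of squared deviations,
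$$
\gamma^2\sum_{i<M}\|g_i\|^2\le\gamma^2M\|\bar g\|^2+\gamma^2\sum_{i<M}\|g_i-v\|^2\le3R^2+2\zeta_2^2 .
$$
As $3R^2\le3DR/2$, we obtain $D^2\le(7R+4\zeta_1)D+4\zeta_2^2$. Hence $D\le7R+4\zeta_1+2\zeta_2$, and we take $\zeta:=2^k(4\zeta_1+2\zeta_2)$.

**Proof of (b).** If $D>R/2$, the stated bound exceeds one. Otherwise, on $\{i<\tau\}$ the conditional $L^2$ norm of $U_i'$ is at most $Ck^{-7}$, and (6) gives
$$
\mathbb E\|\Delta_\tau\|^2\le D^2+CM\gamma^2k^{-14}\le4^{-k}\big(W^2+Ck^{-12}\big).
$$
If the test fails, then $\|\Delta_\tau\|\ge R/2$. Markov's inequality gives the result. ∎

### D Proof of Lemma 5.3

The first inequality follows from Proposition 2.1(a) and (b).

For the second, put $M:=M_k'$, $d_i:=\|\Delta_i\|_p$ and $b:=2^{-k}(1+W)$, so that $d_0\le b$. We have $(1-\kappa)^M=2^{-k}$ and $\kappa\le k/M$, whence $\gamma\sqrt M\le k^32^{-k}$. By (1), $\|U_i'\|_p\le Ck^{-7}2^k(b+d_i)$. Lemma E.1 applied to (6) gives
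$$
d_{i+1}^2\le(1-\kappa)^2d_i^2+\frac{Ck^{-8}}M\big(b^2+d_i^2\big).
$$
Ignoring the factor $(1-\kappa)^2$, we first get $d_i\le Cb$ for $i\le M$. Inserting this in the last term,
$$
d_M^2\le4^{-k}b^2+Ck^{-8}b^2 .
$$
Thus $2^{k+1}\|y'-z^*\|_p\le Ck^{-4}(1+W)$ and $\|y'-y\|_p\le Cb$.

Given $y'$, the difference $e'-e$ is the mean of $M$ independent centered copies of $F(X,y')-F(X,y)$. By Lemma E.1 and (1),
$$
\sqrt N\|e'-e\|_p\le C\sqrt{N/M}\;k^{-7}\big(1+2^k\|y'-y\|_p\big)\le Ck^{-5}(1+W).\qquad∎
$$

### E Some useful existing results

The first result expresses the $2$-smoothness of $L^p$; see Pinelis (1994).

**Lemma E.1.** *Let $p\ge2$, and let $U,V$ be $H$-valued with finite $p$-th moments and $\mathbb E[\langle U,V\rangle\mid U]\le0$. Then*
$$
\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2 .
$$
*In particular, by Doob's inequality, martingale differences $\epsilon_j$ satisfy*
$$
\Big\|\max_{i\le n}\Big\|\sum_{j\le i}\epsilon_j\Big\|\Big\|_p^2\le4(p-1)\sum_{j\le n}\|\epsilon_j\|_p^2 .
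$$

Indeed, for $\varepsilon>0$, the function $\varphi(s):=(\varepsilon+\mathbb E\|U+sV\|^p)^{2/p}$ satisfies $\varphi'(0)\le0$. By Hölder's inequality, $\varphi''\le2(p-1)\|V\|_p^2$. It remains to integrate and let $\varepsilon\to0$.

The next statement is the local asymptotic minimax theorem for a mean (van der Vaart and Wellner, 1996, Theorem 3.11.5).

**Theorem E.1.** *With the notation of Theorem 4.3, any $H$-valued estimates $\widehat\mu_n$ satisfy*
$$
\sup_{\mathcal I\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{f\in\mathcal I}\ \mathbb E_{n,f}\,\psi\big(\sqrt n\,\|\widehat\mu_n-\mathbb E_{n,f}[\xi_1]\|\big)\ge\mathbb E\,\psi(\|\mathcal N\|).
$$

The last statement gathers facts from Rockafellar and Wets (1998, Chapter 12).

**Theorem E.2.** *Every monotone subset of $\mathbb R^d\times\mathbb R^d$ lies in the graph of a maximal monotone map. If the domain of this map is dense, then the domain is $\mathbb R^d$, and the map is single-valued and continuous at Lebesgue almost every point.*
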